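# The Round Complexity of Parallel Robust Subtask Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust subtask learning trains one option per subtask against an adversary who selects the sequence of subtasks. The asynchronous value iteration of Jothimurugan et al. (2023) solves the subtasks in parallel, but its workers must synchronize repeatedly. We ask how many rounds are necessary when each worker knows only its own subtask and may run any randomized algorithm with messages of bounded length.

Let rewards lie in $[-1,1]$, let $H=1/(1-\gamma)$, and let $n$ be the number of pairs of an entry state and a subtask. With two subtasks and a large enough interface $n$, the best worst-case loss after $r$ rounds is $2H\gamma^{r+1}$, up to a factor arbitrarily close to one. Asynchronous value iteration attains this loss from a pessimistic start. For a given $n$ and polynomially long messages, the optimal number of rounds for loss $\epsilon$ is $\min\{H,n\}\log(1/\epsilon)$ up to logarithmic factors. This holds when $\gamma\ge1/2$, $\epsilon\le1/(n^3H)$, and there are at least logarithmically many subtasks and entry states. In the same regime, uniformly random tasks need only $O(\sqrt n\log(1/\epsilon))$ rounds.

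## 1. Introduction

Decomposing a long control problem into subtasks lets the subtasks be trained on different machines. They cannot be trained in isolation, because the state in which one option stops affects every option that may follow it. Jothimurugan et al. (2023) model this dependence as a game against an adversary who picks the next subtask. Their asynchronous value iteration alternates between solving all subtasks in parallel and exchanging the resulting values. They prove that it converges and base their learning algorithm AROSAC on it.

Each exchange makes all workers wait, and the contraction argument calls for about $H\log(1/\epsilon)$ exchanges. One might expect far fewer to be enough, since a worker knows much more about its subtask than one value function.

We show that this knowledge helps very little. Our lower bounds allow arbitrary local computation and restrict only the number $r$ of rounds and the length $b$ of a message. We obtain the following results.

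1. With two subtasks and $O_\delta(r^3\log^2(2rb))$ entry states, no protocol improves the loss bound $2H\gamma^{r+1}$ of pessimistically initialized asynchronous value iteration by more than a factor $1-\delta$ (Theorems 3.1 and 4.1).
2. Our main result concerns a fixed interface of size $n$. The rate of convergence cannot be better than $\gamma(1-\tilde O(1/n))$ per round, even when $r$ is far larger than $n$. This requires the numbers of subtasks and entry states to be at least logarithmic in $nrb$. At high accuracy it determines the round complexity up to logarithmic factors (Theorem 3.2, Corollary 3.3 and Theorem 4.2).
3. For uniformly random tasks, a standard interior-point method uses $O(\sqrt n\log(nH/\epsilon))$ rounds (Theorem 4.3). In the regime of the second result, with $H\ge n$ and polynomial $b$, robustness therefore costs an additional factor of $\tilde\Omega(\sqrt n)$ in rounds.

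Here $\tilde O$ and $\tilde\Omega$ hide powers of $\log(nrb)$.

**Motivating example.** Take the racing problem of Jothimurugan et al. with one worker for each type of track segment. The left-turn worker could report more than its current values. It could describe how its exit position depends on its entry position, as policy iteration would require. It could also solve its segment for a million guesses of the other workers' values and send all the answers. Our model includes every such scheme, so a general guarantee for one of them would need assumptions beyond the definition of a multi-task MDP.

## 2. Problem Formulation

A *multi-task MDP* has finite sets $S$, $A$ and $\Sigma$ of states, actions and subtasks. It has a transition kernel $P$, a discount $\gamma\in(0,1)$, an initial subtask $\sigma_0$ and an initial state $s_0$. Subtask $\sigma$ has rewards $R_\sigma:S\times A\to[-1,1]$, final states $F_\sigma$ and a jump kernel $T_\sigma$. We assume $s_0\notin F_{\sigma_0}$.

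On reaching $s\in F_\sigma$, the adversary names the next subtask. The state then jumps according to $T_\sigma(\cdot\mid s)$, which takes no time. All jumps land in a set $E$ of *entry states*, none of which is final. We call $E\times\Sigma$ the *interface* and write
$$n=|E||\Sigma|,\qquad H=1/(1-\gamma).$$

A family of options $\Pi$ consists of a policy $\pi_\sigma:S\to A$ for each subtask. We consider its expected discounted return under three objectives:

- $J_{\mathcal G}(\Pi)$ is the return against the worst adaptive adversary.
- $J(\Pi)$ is the return against the worst sequence of subtasks fixed in advance.
- $J_{\rm avg}(\Pi)$ is the return when each next subtask is drawn uniformly and independently.

The *loss* of $\Pi$ is $\max_{\Pi'}J_{\mathcal G}(\Pi')-J_{\mathcal G}(\Pi)$. Losses for $J$ and $J_{\rm avg}$ are defined in the same way.

Jothimurugan et al. (2023, Theorems 3.1–3.3) show that $J\ge J_{\mathcal G}$ and that $\max J_{\mathcal G}=V^*(s_0,\sigma_0)$. Here $V^*$ is the unique solution of
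$$V(s,\sigma)=\max_{a}\Big\{R_\sigma(s,a)+\gamma\sum_{s'}P(s'\mid s,a)[\![V]\!](s',\sigma)\Big\}\qquad(s\notin F_\sigma),\tag{1}$$
where $[\![V]\!](s,\sigma)=V(s,\sigma)$ for $s\notin F_\sigma$, and
$$[\![V]\!](s,\sigma)=\min_{\sigma'}\sum_{e\in E}T_\sigma(e\mid s)V(e,\sigma')\qquad(s\in F_\sigma).\tag{2}$$

The right side of (2) involves only interface values. Given $v\in\mathbb R^{E\times\Sigma}$, consider subtask $\sigma$ alone, with terminal payoff (2) computed from $v$. Let $W_\sigma(v)$ be its optimal value function, and let $\Pi(v)$ collect optimal policies for these problems. Asynchronous value iteration repeatedly applies the map
$$\mathcal W(v)(e,\sigma)=W_\sigma(v)(e).$$
Its fixed point is the restriction $v^*$ of $V^*$ to the interface (their Theorem 3.4).

**Protocols.** There is one worker per subtask. Worker $\sigma$ alone receives $(R_\sigma,F_\sigma,T_\sigma)$, which represents what can be learned about a subtask only by working on it. All other data, including $P$ and $E$, are public.

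An *$(r,b)$-protocol* has $r\ge1$ rounds. In each round, every worker simultaneously broadcasts $b\ge1$ bits. Afterwards each worker outputs its own option. Workers have shared randomness and unlimited computation. We call $b$ the *bandwidth*.

## 3. Reduction from Pointer Chasing

Both lower bounds hide a sequence $x_t=f_t(x_{t-1})$, where the $f_t$ are random tables too large to broadcast. The workers can discover only one pointer per round, and a good first action must identify $x_{r+1}$.

The difficulty is that the interface is far smaller than the set of pointers. A pointer must therefore be stored as a pattern of values. Each table lookup must also preserve nearly all of the pattern's amplitude, because a contraction cannot restore what is lost.

### 3.1 Two Subtasks

In the first construction, a pointer is a sparse set of entry states of maximal value. An action guesses the previous pointer and jumps to a random member of the guessed set. Different sets are nearly disjoint, so almost every incorrect guess is punished.

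**Theorem 3.1.** *Let $\gamma,\delta\in(0,1)$ and $d=\lceil\log(62r^2b/\delta)/\log(r+1)\rceil$. For every $(r,b)$-protocol there is an instance with two subtasks and $|E|\le4d^2(r+1)^3/\delta^2$ on which, with probability at least $1-\delta$, the loss is at least*
$$(1-\delta)\,2H\gamma^{r+1}.$$
*The same holds for the objective $J$. It holds for $J_{\rm avg}$ with $\gamma^{2r+2}$ in place of $\gamma^{r+1}$.*

For fixed $r$ and $\delta$, escaping this bound requires messages of $2^{\Omega(\sqrt n)}$ bits.

### 3.2 A Fixed Interface

The first construction uses at least of order $r^2$ new entry states for each pointer. To obtain the right dependence on $n$, we use the adversary and reuse the interface.

We store an $\ell$-bit pointer in a block of $2\ell$ values and arrange $m$ blocks in a cycle. Pointer $x_t$ is written into block $t\bmod m$ with amplitude proportional to $\rho^t$, on top of the other pointers in that block. An action claims to know the entire contents of the preceding block. A small part of the jump distribution subtracts the claimed values from the true ones. The adversary's choice of subtask then exposes a value that was claimed too high. We choose $\rho$ so that this penalty covers anything the agent gains by lying.

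**Theorem 3.2.** *Fix $\gamma\in(0,1)$ and integers $\ell\ge2$, $|E|\ge10\ell$, $|\Sigma|\ge2\ell$ and $3\le m\le n/(8\ell)$. Put*
$$\rho=\gamma\Big(1-\frac{2\ln m}{m}\Big).$$
*For every $(r,b)$-protocol there is an instance of these dimensions on which the loss is at least $\rho^{r+2}/(4\ell m)$, with probability at least*
$$1-(3/4)^{\ell-1}\big(1+10\ell r^2|\Sigma|b\big).$$
*The same holds for the objective $J$. Both statements hold even if everything except the rewards is public.*

**Corollary 3.3.** *There is an absolute constant $C$ with the following property. Let $\gamma\ge1/2$, $0<\epsilon\le n^{-3}$ and $\ell=\lceil C\log(nb\log(1/\epsilon))\rceil$, and suppose $|E|,|\Sigma|\ge10\ell$. A protocol of bandwidth $b$ that has loss at most $\epsilon$ with probability at least $1/2$ on all such instances uses*
$$\Omega\Big(\min\Big\{H,\frac{n}{\ell\log n}\Big\}\log\frac1\epsilon\Big)$$
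*rounds.*

## 4. Algorithms

### 4.1 Worst-Case Tasks

Run asynchronous value iteration from $v_0=-H\mathbf 1$. Obtain $v_{t+1}$ by rounding $\mathcal W(v_t)$ down to the grid $-H+\zeta\mathbb Z$, and output $\Pi(v_r)$.

**Theorem 4.1.** *For every $\zeta>0$, this protocol uses $r$ rounds of bandwidth $|E|\lceil\log_2(1+2H/\zeta)\rceil$ and has loss at most $2H\gamma^{r+1}+H\zeta$.*

By Theorem 3.1, neither the rate nor the leading constant can be improved on large interfaces. On small interfaces, the workers can instead simulate the fixed-point algorithm of Chen, Li and Yannakakis (2024).

**Theorem 4.2.** *For $0<\epsilon\le1/2$, a deterministic protocol achieves loss at most $\epsilon$ with $O(\min\{H,n\}\log(H/\epsilon))$ rounds of bandwidth $O(|E|\log(H/\epsilon))$.*

Suppose the assumptions of Corollary 3.3 hold, $\epsilon\le1/(n^3H)$, and $b$ is at least the bandwidth in Theorem 4.2. The two bounds then differ by a factor $O(\ell\log n)$. If also $H\le n/(\ell\log n)$, asynchronous value iteration is optimal up to a constant factor.

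### 4.2 Random Tasks

Replacing the minimum in (2) by an average makes the problem convex, and the bound of Corollary 3.3 no longer holds.

**Theorem 4.3.** *For $0<\epsilon\le1/2$, a deterministic protocol achieves loss at most $\epsilon$ for $J_{\rm avg}$ with $O(\sqrt n\log(nH/\epsilon))$ rounds of bandwidth $O(n^{5/2}\log(nH/\epsilon))$.*

The three results of this section adapt known methods to our model. We make no claim about their local running times.

## 5. Related Work

**Decomposition of MDPs.** The model and the parallel algorithm are due to Jothimurugan et al. (2023), who prove convergence in the limit. Parr (1998) and Hauskrecht et al. (1998) precompute collections of local policies for different boundary values. Theorem 3.1 limits what any short encoding of such a collection can achieve.

**Lower bounds for value iteration.** Goyal and Grand-Clément (2023) and Lee and Ryu (2023) bound the rate of methods that see one Bellman update per iteration. Their hard instances are chains with more states than iterations, which our workers could broadcast in one round. Jang and Ryu (2026) prove fixed-point lower bounds for methods with access to higher derivatives. Our bounds assume no particular form of access.

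**Max-norm fixed points.** The closest bound to Corollary 3.3 that we know is in the recent preprint [OC26]. It shows that randomized algorithms need $\Omega(n\log(1/\epsilon)/\log n)$ queries in total for max-norm nonexpansive maps at small $\epsilon$. A bound on total queries does not exclude making them in a few parallel rounds. Ours is smaller by the logarithmic factor $\ell$, but it applies to rounds of arbitrary communication and to order-preserving maps. It also covers parallel exact queries (Appendix A.4).

**Distributed RL and optimization.** Salgia and Chi (2024) bound the communication of a class of federated Q-learning algorithms whose agents share an MDP. Shihab (2026) derives round bounds from graph distances between machines, whereas our workers all hear one another. Arjevani and Shamir (2015) prove multi-round bounds for convex optimization under structural assumptions on the algorithm. Assadi, Karpov and Zhang (2019) prove unrestricted bounds for two-dimensional linear programs. Distributed interior-point methods appear in Ghadiri et al. (2024).

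**Techniques.** Lemma A.2 adapts the round-by-round argument of Nisan and Wigderson (1993) to pointers split among several players. The nearly disjoint sets in Theorem 3.1 are the polynomial designs of Nisan and Wigderson (1994). The cubic relation between dimension and rounds there also occurs in the parallel oracle bound of Nemirovski (1994). Guessing a computation and letting an opponent challenge it is the idea of alternation (Chandra, Kozen and Stockmeyer, 1981). The max–min form in Theorem 3.2 is related to the extension formula of McShane (1934) and the game representation of Kolokoltsov (1992).

## 6. Conclusions

On large interfaces, asynchronous value iteration with a pessimistic start makes the best possible worst-case use of each synchronization. In the regime of Corollary 3.3, a substantial improvement is possible only when the horizon exceeds the interface size, up to logarithmic factors.

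Our hard instances have very large action sets. Large subtask descriptions are unavoidable, since otherwise the workers could exchange them. Two gaps remain for long horizons and polynomial bandwidth. Ignoring logarithms, the number of rounds lies between $n^{1/3}$ and $n$ for two subtasks, and between $n^{1/3}$ and $n^{1/2}$ for random tasks.

## A. Proofs

### A.1 Definitions

We write $\|\cdot\|$ for the max norm and set $L=r+1$. Let $W_0(v)=W_{\sigma_0}(v)(s_0)$. Define $\mathcal W^\Pi$ and $W_0^\Pi$ like $\mathcal W$ and $W_0$, but evaluating the fixed options $\Pi$.

A subtask started at an entry state takes at least one step, as does the initial subtask. Hence all four maps are order-preserving and $\gamma$-Lipschitz. Also, $\mathcal W$ maps $[-H,H]^n$ into itself. The fixed point $v^\Pi$ of $\mathcal W^\Pi$ is the interface value of $\Pi$ against a best-responding adversary. The loss of $\Pi$ is therefore $W_0(v^*)-W_0^\Pi(v^\Pi)$. The same facts hold for $J_{\rm avg}$ when (2) is replaced by an average.

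### A.2 Necessary Lemmas

**Lemma A.1.** *If $\|v-v^*\|\le\xi$, then $\Pi(v)$ has loss at most $2H\xi$.*

*Proof.* For $\Pi=\Pi(v)$ we have $\mathcal W^\Pi(v)=\mathcal W(v)$. Thus
$$\|v^\Pi-v^*\|\le\gamma\|v^\Pi-v\|+\gamma\xi\le\gamma\|v^\Pi-v^*\|+2\gamma\xi,$$
and so $\|v^\Pi-v^*\|\le2\gamma H\xi$. Since $W_0^\Pi(v)=W_0(v)$, the loss is at most $\gamma\xi+\gamma\|v-v^\Pi\|\le2\gamma H\xi$. ∎

Next we define the pointer-chasing problem. There are $p$ players, a finite set $X$ and a public $x_0\in X$. For each $1\le t\le L$, identify $X$ with a product $X_t^1\times\dots\times X_t^p$, whose factors may be singletons.

Let $f_1,\dots,f_L:X\to X$ be independent uniformly random functions, and let $x_t=f_t(x_{t-1})$. The input $I_j$ of player $j$ consists of the $j$-th components $f_1^j,\dots,f_L^j$. The players broadcast simultaneous messages of prescribed lengths for $r$ rounds, using $B$ bits in total. Player $j_0$ then guesses $x_L$. Put
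$$\kappa_t^j=\prod_{i\ne j}\min\Big\{1,\frac{3}{2|X_t^i|}\Big\}.$$

**Lemma A.2.** *Suppose $\kappa_L^{j_0}\le\kappa$, and suppose $\kappa_t^j\le\kappa$ whenever $1\le t<L$ and $|X_{t+1}^j|>1$. Then the guess is correct with probability at most $\kappa(1+10prB)$.*

*Proof.* Fix the players' random coins. For $0\le t\le r$, let $Z_t$ consist of $f_1,\dots,f_t$ and the messages of the first $t$ rounds.

In passing from $Z_{t-1}$ to $Z_t$, each player reveals a function of $Z_{t-1}$ and its own input. By induction, the inputs are independent given $Z_t$. Moreover, the conditional law of $I_j$ given $Z_t$ depends only on $Z_{t-1}$ and on what player $j$ has just revealed. It is therefore determined by $(Z_{t-1},I_j)$.

Let $\nu_{t,x}^j$ be the law of $f_{t+1}^j(x)$ given $Z_t$. Call a value *heavy* for this law if its probability exceeds $3/(2|X_{t+1}^j|)$. Let $h_t^j(x)$ be the total probability of the heavy values. Let $G_t$ be the event that, for every $j$, the value $f_{t+1}^j(x_t)$ is not heavy for $\nu^j_{t,x_t}$. The event $G_0$ always holds.

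Since $Z_t$ determines $x_t$, conditional independence gives, for every $x\in X$,
$$\Pr(G_t,\ x_{t+1}=x\mid Z_t,I_j)\le\kappa_{t+1}^j.\tag{3}$$

We now bound the heavy mass. The function $\psi(z)=z\ln z-z+1$ is nonnegative. For $z\ge3/2$, the ratio $\psi(z)/z$ is increasing and at least $\ln(3/2)-1/3>1/14$. For the uniform law $U$ we have $\mathrm{KL}(\nu\|U)=\sum_yU(y)\psi(\nu(y)/U(y))$, so $h_t^j(x)\le14\,\mathrm{KL}(\nu^j_{t,x}\|U)$.

The entries of $f_{t+1}^j$ are independent of one another and of $f_1,\dots,f_t$. Writing $\mathrm I$ for mutual information, we get
$$\mathbb E\sum_xh_t^j(x)\le14\sum_x\mathrm I(f^j_{t+1}(x);Z_t)\le14\,\mathrm I(f_{t+1}^j;Z_t)\le14B\ln2\le10B.\tag{4}$$

For $t\ge1$, both $G_{t-1}$ and $x_t$ are determined by $Z_t$. The function $h_t^j$ is determined by $(Z_{t-1},I_j)$, and it vanishes if $|X_{t+1}^j|=1$. By (3) and (4),
$$\Pr(G_{t-1}\setminus G_t)\le\sum_j\mathbb E\big[\mathbf 1_{G_{t-1}}h_t^j(x_t)\big]\le\sum_j\kappa_t^j\,\mathbb E\sum_xh_t^j(x)\le10p\kappa B.$$
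Hence $G_r$ fails with probability at most $10pr\kappa B$. The guess is a function of $(Z_r,I_{j_0})$. By (3), the probability that it is correct and $G_r$ holds is at most $\kappa$. ∎

### A.3 Proof of Theorem 3.1

**Construction.** Choose a power of two $q$ with $dL/\delta\le q<2dL/\delta$. Let $X$ be the set of polynomials of degree less than $d$ over $\mathbb F_q$, and let $C_x\subset\mathbb F_q^2$ be the graph of $x$. With $\alpha=\delta/L$, we have
$$|C_x|=q,\qquad|C_x\cap C_y|\le\alpha q\quad(x\ne y),\qquad|X|\ge L^d\ge62r^2b/\delta.$$

Let $\Sigma=\{0,1\}$ and $E=\{1,\dots,L\}\times\mathbb F_q^2$, so $|E|\le4d^2L^3/\delta^2$. Subtask $t\bmod2$ *owns* layer $t$, and its worker holds $f_t$. Set $\sigma_0=(L+1)\bmod2$.

The action set is $X$. Action $y$ at $s\in E\cup\{s_0\}$ leads to a new state $(s,y)$, which is absorbing under $P$. The reward at $s_0$ is $1$. The state $(s_0,y)$ is final and jumps uniformly into $\{L\}\times C_y$. For $e=(t,i)$ there are three cases.

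- For the subtask that does not own layer $t$, the reward at $e$ is $1$. Every $(e,y)$ is final and jumps back to $e$.
- For the owner with $t=1$, no $(e,y)$ is final. The reward at $e$ and at $(e,y)$ is $1$ if $i\in C_{x_1}$, and $-1$ otherwise.
- For the owner with $t\ge2$, the reward at $e$ is $1$. If $i\in C_{f_t(y)}$, then $(e,y)$ is final and jumps uniformly into $\{t-1\}\times C_y$. Otherwise $(e,y)$ is not final and has reward $-1$.

Each worker's data depend only on its own tables.

**Values.** Call $(t,i)$ *good* if $i\in C_{x_t}$, and *bad* otherwise. Consider the options that play $x_L$ at $s_0$ and $x_{t-1}$ in layer $t$. They enter only good states and receive $1$ at every step. The optimum is therefore $H$ for all three objectives.

Under the alternating task, every layer is entered by its owner. Let $D_t$ be the smallest shortfall from $H$ attainable from a bad state of layer $t$. Then $D_1=2H$, and $D_t\le2H$ for all $t$.

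At a bad state with $t\ge2$, an action $y$ that does not complete the subtask has shortfall $2\gamma H$. An action that completes it satisfies $y\ne x_{t-1}$, so it reaches a bad state with probability at least $1-\alpha$. In both cases the shortfall is at least $\gamma(1-\alpha)D_{t-1}$. Hence every action $y\ne x_L$ at $s_0$ has shortfall at least
$$\gamma(1-\alpha)D_L\ge2H\big(\gamma(1-\alpha)\big)^L\ge(1-\delta)2H\gamma^{r+1}.$$
This bounds the loss for both $J$ and $J_{\mathcal G}$.

Under random tasks, the run waits in each layer, earning $1$ per step, until the owner is drawn. The expected discount over this wait is $\sum_{k\ge0}2^{-k-1}\gamma^k=1/(2-\gamma)\ge\gamma$. The same recursion therefore holds with one extra factor $\gamma$ per layer.

**Communication.** Read $\pi_{\sigma_0}(s_0)$ as a guess of $x_L$. Ownership alternates, and $\sigma_0$ does not own layer $L$. Lemma A.2 thus applies with $p=2$, $B=2rb$ and $\kappa=3/(2|X|)$. The guess is correct with probability at most $62r^2b/|X|\le\delta$. This is an average over the tables, so the bound also holds for some fixed tables. ∎

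### A.4 Proof of Theorem 3.2

We may assume $|\Sigma|\le2^\ell$, since otherwise the probability bound is vacuous. Put
$$g=\frac1{4\ell m},\qquad\beta=1-\frac1m,\qquad\theta=\rho^m\le m^{-2}.$$
For $m\ge3$ we have $\beta(1-2\theta)\ge1-2/m\ge1-(2\ln m)/m>0$. Hence
$$0<\rho\le\gamma\beta(1-2\theta).\tag{5}$$

**Encoding.** Let $X=\{0,1\}^\ell$, and let $\Lambda=\{1,\dots,\ell\}\times\{0,1\}$ be the set of *literals*. For $w\in X$, define $\chi(w)\in\{0,1\}^\Lambda$ by $\chi(w)_{(j,c)}=\mathbf 1[w_j=c]$.

An action is a sequence $y=(y_0,\dots,y_L)\in X^{L+1}$. Define
$$f(y)=\big(x_0,f_1(y_0),\dots,f_L(y_{L-1})\big).$$
The true sequence $x=(x_0,\dots,x_L)$ satisfies $f(x)=x$. For $i\in\mathbb Z_m$, *class $i$* is the set of indices $0\le t\le L$ congruent to $i$ modulo $m$. Put
$$u_i(y)=g\sum_{t\text{ in class }i}\rho^t\chi(y_t)\in\mathbb R^\Lambda.$$
The entries of $u_i(y)$ lie in $[0,2g]$, and their sum is at most $2\ell g$.

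**Interface.** Choose a set $\Gamma\subseteq X$ of $\lfloor|\Sigma|/(2\ell)\rfloor$ *addresses*. Label the subtasks by pairs $(w,\lambda)\in\Gamma\times\Lambda$, using every label at least once. Subtasks with the same label behave identically.

Reserve $4\ell+1$ entry states, namely $\bot$ and $z_\mu^-,z_\mu^+$ for $\mu\in\Lambda$. They are absorbing. Subtask $(w,\lambda)$ receives reward
$$0\text{ at }\bot,\qquad-\mathbf 1[\mu=\lambda]\text{ at }z_\mu^-,\qquad1-\chi(w)_\mu\text{ at }z_\mu^+.$$
The values of these states are $H$ times their rewards.

Let $E_0$ be the remaining entry states. Since $|E_0|\ge|E|/2$ and $|\Gamma|\ge|\Sigma|/(4\ell)$, there is a surjection $\iota:E_0\times\Gamma\to\mathbb Z_m$. For each $i$, fix a preimage $(e_i,w_i)$.

**Transitions and rewards.** Let $\mathrm{Test}(i,y)$ be the following distribution on $E$.

| Destination | Probability |
|---|---|
| $e_i$ | $\beta$ |
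| $z_\mu^-$ | $\beta\,u_i(y)_\mu/H$ |
| $z_\mu^+$ | $2g\,\chi(w_i)_\mu/H$ |
| $\bot$ | the remainder |

The two middle rows have total mass at most $4\ell g=1/m$, so this is a distribution.

Action $y$ at $s\in E_0\cup\{s_0\}$ leads to a new state $(s,y)$, which is final for every subtask. For subtask $(w,\lambda)$ at $e\in E_0$, put $i=\iota(e,w)$. The reward of action $y$ is $u_i(f(y))_\lambda$, and the jump from $(e,y)$ is $\mathrm{Test}(i-1,y)$. At $s_0$ the reward is $0$, and the jump from $(s_0,y)$ is $\mathrm{Test}(L\bmod m,y)$.

Only the rewards depend on the tables. The rewards of a subtask with literal $(j,c)$ depend only on the $j$-th output bits of the tables.

**Values.** We claim that
$$V^*\big(e,(w,\lambda)\big)=u_{\iota(e,w)}(x)_\lambda\quad(e\in E_0),\qquad V^*(s_0,\cdot)=0.\tag{6}$$
By uniqueness, it suffices to check (1) for these values.

If the adversary names $(w,\lambda)$ before the jump $\mathrm{Test}(i,y)$, the expected value after the jump is
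$$\beta\big(u_{\iota(e_i,w)}(x)_\lambda-u_i(y)_\lambda\big)+2g\,\mathrm{dist}(w,w_i),\tag{7}$$
where $\mathrm{dist}$ is Hamming distance. This is nonnegative when $w\ne w_i$. Let $\tau_i(y)$ be its minimum over $(w,\lambda)$.

If $y$ agrees with $x$ on class $i$, then (7) is zero for $w=w_i$, so $\tau_i(y)=0$. Otherwise let $t$ be the first index in class $i$ at which they differ. Choose $w=w_i$ and a literal with $\chi(y_t)_\lambda=1$ and $\chi(x_t)_\lambda=0$. In $u_i(x)_\lambda-u_i(y)_\lambda$, earlier indices cancel and later ones contribute at most $g\rho^t\theta/(1-\theta)$. Using (5),
$$\gamma\tau_i(y)\le-\gamma\beta g\rho^t\,\frac{1-2\theta}{1-\theta}\le-\frac{g\rho^{t+1}}{1-\theta}.\tag{8}$$

Now fix $e\in E_0$ and a subtask $(w,\lambda)$, and put $i=\iota(e,w)$. In (1), action $y$ has value
$$u_i(f(y))_\lambda+\gamma\tau_{i-1}(y).$$
If $y$ agrees with $x$ on class $i-1$, this equals $u_i(x)_\lambda$.

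Otherwise let $t$ be the first disagreement in class $i-1$. Then $f(y)$ agrees with $x$ at all indices of class $i$ below $t+1$. Therefore
$$u_i(f(y))_\lambda\le u_i(x)_\lambda+\frac{g\rho^{t+1}}{1-\theta}.$$
By (8), the value of $y$ is at most $u_i(x)_\lambda$. Finally, action $y$ at $s_0$ has value $\gamma\tau_{L\bmod m}(y)$, whose maximum is $0$. This proves (6).

If the action at $s_0$ has $y_L\ne x_L$, then (8) applies with some $t\le L$. The loss is then at least $g\rho^{L+1}=\rho^{r+2}/(4\ell m)$.

**Communication.** Let player $j$ simulate all workers whose literal is $(j,0)$ or $(j,1)$. Read the last component of $\pi_{\sigma_0}(s_0)$ as a guess of $x_L$. Lemma A.2 applies with $p=\ell$, $B=r|\Sigma|b$ and $\kappa=(3/4)^{\ell-1}$. It gives the stated probability on average over the tables, and hence for some fixed tables.

**Fixed tasks.** Fix the options and a deterministic adversary. Each jump has only one non-absorbing destination, so the run follows a single path until absorption. After absorption no further subtask is chosen. The adversary's choices along this path can therefore be fixed in advance. Thus $J=J_{\mathcal G}$ on these instances. ∎

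**Remark (parallel queries).** On these instances, each nonconstant coordinate of $\mathcal W(v)$ is determined by $v$, a maximizing action and that action's reward. The last two take $O(\ell r)$ bits. An algorithm making $Q$ exact queries to $\mathcal W$ in each of $r$ rounds can therefore be simulated with bandwidth $O(Qn\ell r)$. By Lemma A.1, Theorem 3.2 also bounds its error $\|v-v^*\|$ from below, with an additional factor $1/(2H)$.

### A.5 Proof of Corollary 3.3

We may assume $r\le n\log(1/\epsilon)$. Apply Theorem 3.2 with $m=\lfloor n/(8\ell)\rfloor$, noting that $n\ge100\ell^2$. For large enough $C$, the probability in that theorem exceeds $1/2$. Since $\rho>1/8$ and $4\ell m\le n/2$,
$$\epsilon\ge\frac{\rho^{r+2}}{4\ell m}\ge\frac{\rho^r}{32n}\ge\frac{\rho^r}{n^2}.$$
Thus $\rho^r\le\epsilon^{1/3}$. The result follows from $\ln(1/\rho)=O(1/H+\ell\log n/n)$. ∎

### A.6 Proof of Theorems 4.1 and 4.2

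Rounding down preserves order, and $v_1\ge v_0$. Hence $v_r\le v_{r+1}\le\mathcal W(v_r)$. For $\Pi=\Pi(v_r)$ this says $v_r\le\mathcal W^\Pi(v_r)$, and iterating gives $v_r\le v^\Pi$. Consequently $J_{\mathcal G}(\Pi)\ge W_0^\Pi(v_r)=W_0(v_r)$, so the loss is at most
$$\gamma\|v_r-v^*\|\le\gamma(2H\gamma^r+H\zeta).$$
This proves Theorem 4.1. Taking $\zeta=\epsilon/(2H)$ and $r=\lceil H\ln(4H/\epsilon)\rceil$ gives the bound involving $H$ in Theorem 4.2.

For the bound involving $n$, we use Theorem 1 in the second version of Chen, Li and Yannakakis (2024). It gives a deterministic algorithm that, for any max-norm contraction $F:[0,1]^n\to[0,1]^n$, finds $v$ with $\|F(v)-v\|\le\eta$ using $O(n\log(1/\eta))$ queries.

Rescale to $[-H,H]^n$ and ask for residual $\xi=\epsilon/(4H^2)$. All workers simulate the algorithm. At a query $v$, they spend one round broadcasting the coordinates of $\mathcal W(v)$, rounded to within $\xi$ inside $[-H,H]$.

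The rounded answers must be made consistent with a contraction. Fix a coordinate, and let $a_k$ be the answer given in it at each earlier query $v_k$. Every worker projects the new rounded value onto the interval
$$\Big[\max_k\big(a_k-\gamma\|v-v_k\|\big),\ \min_k\big(a_k+\gamma\|v-v_k\|\big)\Big].$$
Suppose inductively that the earlier answers are $\gamma$-Lipschitz, lie in $[-H,H]$, and are within $\xi$ of the true values. Then the interval is nonempty. Its left end is at most $H$ and at most the true value plus $\xi$. Its right end is at least $-H$ and at least the true value minus $\xi$. Projection therefore preserves all three properties.

Make one more query at the output $v$. In each coordinate, the function $v'\mapsto\max_k(a_k-\gamma\|v'-v_k\|)$, clipped to $[-H,H]$, extends all the answers. So the whole run is consistent with a contraction of the cube, and the last answer is within $\xi$ of $v$. It follows that $\|\mathcal W(v)-v\|\le2\xi$ and $\|v-v^*\|\le2H\xi$. By Lemma A.1, the loss is at most $4H^2\xi=\epsilon$. ∎

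### A.7 Proof of Theorem 4.3

**The convex program.** Write $v_\sigma=v(\cdot,\sigma)$, and let $\bar v$ be the average of these vectors. Under random tasks, $W_\sigma$ depends only on $\bar v$. It is convex, being a maximum of affine functions. Worker $\sigma$ therefore knows the convex body
$$K_\sigma=\{(z,u)\in[-3H,3H]^{2|E|}:\ z\ge W_\sigma(u)|_E\}.$$
Let $K=\{v:(v_\sigma,\bar v)\in K_\sigma\text{ for all }\sigma\}$. Then $v^*\in K$. Every $v\in K$ satisfies $v\ge\mathcal W(v)$, and hence $v\ge v^*$. Also $W_\sigma(2H\mathbf 1)\le2H-1$ on $E$. So each $K_\sigma$, and $K$ itself, contains the max-norm ball of radius $1/2$ around $2H\mathbf 1$.

Every $k$-dimensional convex body has a $k$-self-concordant barrier (Lee and Yue, 2021, Theorem 2). Let $\phi_\sigma$ be such a barrier for $K_\sigma$. Then $\Phi(v)=\sum_\sigma\phi_\sigma(v_\sigma,\bar v)$ is a barrier for $K$ with parameter $\nu=2n$.

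Let $\|\cdot\|_v$ be the norm given by $\nabla^2\Phi(v)$, and put $\Delta(v,c)=\|\nabla\Phi(v)+c\|_v^*$. We use the following standard facts (Nesterov, 2004, Sections 4.1–4.2).

1. We have $\|\nabla\Phi(v)\|_v^*\le\sqrt\nu$.
2. The local unit ball at $v$ lies in $K$. If $v\pm h\in K$, then $\|h\|_v\le3\nu$.
3. A move of local length $s<1$ changes local norms by a factor at most $1/(1-s)$. It changes the gradient by at most $s/(1-s)$ in the initial dual norm.
4. If $\Delta=\Delta(v,c)<1$, a Newton step for $\Phi+\langle c,\cdot\rangle$ has local length $\Delta$. Afterwards $\Delta$ is at most $(\Delta/(1-\Delta))^2$.
5. If $\Delta(v,c)\le1/10$, then $\langle c,v\rangle-\min_K\langle c,\cdot\rangle\le2\nu$.

**Path following.** The workers maintain a common pair $(v,c)$ with $\Delta(v,c)\le1/10$. In each round they broadcast the gradients and Hessians of their summands of $\Phi$. They change $c$ by at most $1/10$ in dual norm, which leaves $\Delta\le1/5$, and take a Newton step. An exact step gives $\Delta\le1/16$. By fact 3, a step with error at most $1/100$ in $\|\cdot\|_v$ still restores the invariant. By fact 1, multiplying $c$ by $1\pm1/(20\sqrt\nu)$ is an allowed change.

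Start at $v=2H\mathbf 1$, with $c$ equal to minus the broadcast gradient. By fact 2, $\nabla^2\Phi(v)\preceq36\nu^2I$, so $\|c\|_2=O(\nu^{3/2})$. The Euclidean diameter of $K$ is at most $D=6H\sqrt n$. Fact 2 also gives $\nabla^2\Phi\succeq D^{-2}I$ everywhere.

Shrink $c$ until $\|c\|_2\le1/(20D)$. Replace it by the positive multiple of $\mathbf 1$ of length $1/(20D)$, which is an allowed change. Then grow it until $c=t\mathbf 1$ with $t\ge4H\nu/\epsilon$. This takes $r=O(\sqrt n\log(nH/\epsilon))$ rounds. Since $v\ge v^*$, fact 5 gives $\|v-v^*\|\le2\nu/t\le\epsilon/(2H)$. By Lemma A.1, the loss is at most $\epsilon$.

**Bandwidth.** Round all broadcast entries to within $1/(1000n^2D^2)$. The total Hessian then has relative error at most $10^{-3}$, and the total gradient has dual-norm error at most $10^{-3}$. The Newton step therefore has local error below $1/100$.

Each step has local length at most $0.21$, so the largest eigenvalue of $\nabla^2\Phi$ at most doubles per round. Each worker's Hessian is positive semidefinite and dominated by the total. Its gradient is bounded through fact 1, applied to its own summand. Each of the $O(n^2)$ broadcast entries thus takes $O(r+\log(nH))$ bits. ∎
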